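# Full Cross-validation and the Limits of Optimal Model Selection under Heavy-tailed Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Droge (1999) proved that full cross-validation (FCV) is asymptotically optimal for selecting linear regression models if the leverages tend to zero, the risks satisfy $\sum_m[nR_n(m)]^{-q}\to0$, and the errors have $4q$ moments. We determine how far the last two conditions can be relaxed, for vanishing leverages and i.i.d. errors of finite variance. The theorem remains true exactly when the error tail is $O(t^{-2q})$. For error densities with monotone tails, no selection rule can do with less. A bound on the regression function changes the answer. Under two growth conditions, we find for such densities the exact number of models among which optimal selection is then possible. A suitably tuned winsorized FCV attains this limit. For bounded regression functions, the limit is the same as under normal errors.

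*AMS subject classifications:* Primary 62J05; secondary 62C20, 62F35.

*Key words:* Full cross-validation, model selection, asymptotic optimality, heavy tails, lower bounds, winsorizing.

## 1 Introduction

Cross-validation (CV; Stone, 1974) and full cross-validation (FCV; Droge, 1996) choose a regression model without estimating the error variance. Their usual justification is asymptotic optimality: the loss of the selected least squares fit is asymptotically the smallest loss among the candidates. Li (1987) established this for CV. Droge (1999) established it for FCV when the leverages tend to zero.

Both results trade the size of the model class against the tails of the errors. Roughly, if the best total risk is $\xi$, then $4q$ moments allow $o(\xi^q)$ candidates. For normal errors, Shibata (1981) allows $e^{o(\xi)}$ candidates. The gap could be due to the proofs, to the criteria, or to the selection problem itself. We show that each accounts for a part of it.

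First, FCV needs only a weak moment of order $2q$, and this condition is necessary. The reason for the gain is that the leverage correction in FCV tracks the realized weighted sum of squared errors, so this sum need not be close to its expectation.

Second, if the regression function is unrestricted and the error density has monotone tails, the same weak moment is necessary for every selection rule, even one that knows the error distribution.

Third, if the squared regression function is uniformly small compared with $\xi$, a winsorized FCV needs only a finite variance, whatever $q$ is. It can also handle far more than polynomially many models. Under the density assumption and a condition on the sample size, no rule can handle more.

Section 2 fixes the setting and defines the criteria. Section 3 states the results, and Section 4 compares them with earlier work. All proofs are in the Appendix.

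## 2 Full Cross-validation and a Winsorized Version

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
at fixed design points. Throughout, the errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$, and their law $F$ does not depend on $n$. Put $\mu=(f(x_1),\dots,f(x_n))^T$.

Let $M_n$ be a finite class of linear models. Model $m$ has hat matrix $P_n(m)=(p_{ij}(m))$, fitted vector $\hat y(m)=P_n(m)y$ and residual vector $r(m)=y-\hat y(m)$. Write
$$L_n(m)=n^{-1}\|\mu-\hat y(m)\|^2,\qquad R_n(m)=EL_n(m),\qquad c_n=\max_{m\in M_n}\max_i p_{ii}(m).$$

A *problem* is a sequence of designs, mean vectors and classes $M_n$. All three may change with $n$. (If the designs for different $n$ are disjoint, any sequence of mean vectors comes from a single $f$.) A *selection rule* $\hat m$ may use the data, the design, $M_n$, the law $F$ and additional randomization, but not $f$. It is *asymptotically optimal* in a problem if
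$$\frac{L_n(\hat m)}{\min_{m\in M_n}L_n(m)}\to1\quad\text{in probability.} \tag{2}$$

To predict $y_i$, CV deletes this observation and refits, whereas FCV replaces it by $\hat y_i(m)$ and refits. Suppressing $m$ on the right-hand sides, this gives
$$CV(m)=\frac1n\sum_{i=1}^n\frac{r_i^2}{(1-p_{ii})^2},\qquad FCV(m)=\frac1n\sum_{i=1}^n(1+p_{ii})^2r_i^2 . \tag{3}$$

Our modification makes a second replacement, which affects only outlying observations. For $K>0$ let $\psi_K(t)=\max\{-K,\min(t,K)\}$, and put
$$t_i=\psi_{K/4}(\hat y_i),\qquad y_i^*=t_i+\psi_K(y_i-t_i).$$
Thus $y_i$ is moved to within distance $K$ of the clipped fitted value. With $\bar r=n^{-1}\sum_i r_i$, the *winsorized FCV criterion* is
$$WFCV(m)=\frac1n\sum_{i=1}^n\Big\{(y_i^*-\hat y_i)^2+2K|y_i-y_i^*|+2\bar r\,(y_i-y_i^*)+p_{ii}(2+p_{ii})r_i^2\Big\}. \tag{4}$$
If no observation is moved, (4) equals $FCV(m)$. The third term corrects for asymmetric errors and vanishes for models with an intercept. The candidates are still the ordinary least squares fits to the original data, so the target (2) is unchanged.

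The effect of $F$ will be measured by the sub-Gaussian norm $\kappa(K)$ of the truncated error, defined by
$$E\exp\{\psi_K(\varepsilon_1)^2/\kappa(K)^2\}=2. \tag{5}$$
The function $\kappa$ is positive and nondecreasing, and $\kappa(jK)\le j\kappa(K)$ for $j\ge1$. Moreover,
$$\frac{K^2}{\log\{2/P(|\varepsilon_1|\ge K)\}}\le\kappa(K)^2\le\frac{K^2}{\log(1+K^2/\sigma^2)} . \tag{6}$$
The first inequality is Markov's. The second follows by bounding $x\mapsto e^{x/\kappa^2}$ on $[0,K^2]$ by its chord.

## 3 Limits of Asymptotic Optimality

Let $q\ge1$ be real. Droge (1999) assumes $c_n\to0$ and, for an integer $q$,

**(C1)** $E|\varepsilon_1|^{4q}<\infty$,

**(C2)** $\sum_{m\in M_n}[nR_n(m)]^{-q}\to0$.

We shall use the conditions

**(T)** $\sup_{t>0}t^{2q}P(|\varepsilon_1|>t)<\infty$,

**(D)** $F$ has a density $\varphi$ which, for some $a>0$, is monotone on $(-\infty,-a]$ and on $[a,\infty)$.

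The first result gives the exact replacement for (C1).

**Theorem 1.** *If (T) holds, the minimizers of FCV and CV are asymptotically optimal in every problem satisfying (C2) and $c_n\to0$. If (T) fails, there is such a problem, with constant $f$, in which the ratio in (2) tends to infinity in probability for both criteria.*

Without a restriction on $f$, changing the criterion does not help.

**Theorem 2.** *Assume that (D) holds and (T) fails. There are designs and model classes with $c_n\to0$ such that, for every selection rule, some sequence of mean vectors satisfies (C2) and makes the ratio in (2) tend to infinity in probability.*

With a bound on $f$, it does help.

**Theorem 3.** *Assume that $c_n\to0$, $K_n\to\infty$, $\max_i|f(x_i)|\le K_n/4$ for large $n$, and*
$$\sum_{m\in M_n}\exp\{-\delta\,nR_n(m)/\kappa(K_n)^2\}\to0\quad\text{for every }\delta>0. \tag{7}$$
*Then the minimizer of WFCV with $K=K_n$ is asymptotically optimal. Given $K_n\to\infty$, condition (7) holds in particular if (C2) holds for some $q$ and $K_n^2=o(\min_m nR_n(m))$.*

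Theorem 3 requires no moment beyond the variance. To state its sharpness, fix sequences $N_n\ge1$, $\xi_n>0$ and $B_n\ge1$. Let $\mathcal C$ be the class of problems with $c_n\to0$ and, for large $n$,
$$\operatorname{card}M_n\le N_n,\qquad \min_{m\in M_n}nR_n(m)\ge\xi_n,\qquad \max_i|f(x_i)|\le B_n .$$

**Theorem 4.** *Assume (D) and*
$$B_n^2=o(\xi_n),\qquad \xi_n=o\big(nP(|\varepsilon_1|>B_n)^2\big). \tag{8}$$
*A selection rule that is asymptotically optimal in every problem of $\mathcal C$ exists if and only if*
$$\kappa(B_n)^2\log N_n=o(\xi_n). \tag{9}$$
*In that case WFCV with a suitable sequence $K_n$ is such a rule. The sufficiency of (9) needs neither (D) nor the second part of (8).*

**Remarks on the assumptions.** For Student errors with $\nu>2$ degrees of freedom, (C1) requires $\nu>4q$. By Theorems 1 and 2, the exact requirement is $\nu\ge2q$, both for FCV and for the best possible rule.

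For nested models of distinct dimensions, $\min_m nR_n(m)\to\infty$ implies (C2) for every $q>1$. Any moment of order above two therefore suffices in place of the eighth moment used by Droge (1999).

Condition (9) takes the following forms. The Student case follows from (6), and the Laplace case from (6) and $\psi_K(t)^2\le K|t|$.

| Errors | Order of $\kappa(B)^2$, $B\ge1$ | Condition (9) |
|---|---|---|
| Normal | $1$ | $\log N_n=o(\xi_n)$ |
| Laplace | $B$ | $\log N_n=o(\xi_n/B_n)$ |
| Student, any $\nu>2$ | $B^2/\log(1+B)$ | $\log N_n=o\big(\xi_n\log(1+B_n)/B_n^2\big)$ |

For constant $B_n$, condition (9) is $\log N_n=o(\xi_n)$ for every $F$. The failure of FCV in Theorem 1, where $f$ is constant, is thus a defect of the criterion. In the examples proving Theorem 2, by contrast, $\max_i f(x_i)^2$ is of larger order than the best total risk. The first part of (8) excludes this situation.

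The second part of (8) ensures that the sample contains many errors of size $B_n$. For constant $B_n$ and unbounded errors it reduces to $\xi_n=o(n)$. Condition (D) is used only in the lower bounds for arbitrary rules, and we do not know how far it can be weakened.

The sequence $K_n$ is a tuning parameter, and we do not give a data-driven choice. If $f$ is bounded and (C2) holds, then $K_n=\log n$ works whenever $\min_m nR_n(m)/\log^2n\to\infty$.

More generally, let $f$ be bounded and assume only Shibata's condition that $\sum_m e^{-\delta nR_n(m)}\to0$ for every $\delta>0$. This convergence also holds along some sequence $\delta_n\to0$. Hence (7) holds whenever $K_n\to\infty$ so slowly that $\delta_n\kappa(K_n)^2\to0$.

## 4 Some Related Work

Shibata (1981) obtained asymptotic optimality for normal errors under the exponential condition just mentioned. Li (1987) replaced normality by (C1) and (C2), using the moment inequalities of Whittle (1960). The same pairing appears in Andrews (1991), Shao (1997) and Droge (1999). In these proofs the order $4q$ comes from taking moments of order $2q$ of quadratic forms, diagonal included.

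Baraud (2000) proved risk bounds for penalized least squares under weak moment assumptions. There too, the number of moments limits the number of models. Peng (2025) treats Mallows model averaging under four moments. For general candidate classes, his optimality conditions bound the number of models by a power of the optimal total risk. To our knowledge, neither the tail threshold for FCV nor the boundary (9) for arbitrary rules has appeared before.

Winsorized observations, and the loss underlying the first two terms of (4), go back to Huber (1964, 1981). Robust versions of $C_p$ and CV were proposed by Ronchetti and Staudte (1994) and Ronchetti, Field and Blanchard (1997).

That robust procedures can achieve Gaussian-type deviations under a finite variance is known from Catoni (2012) for the mean, and from Lugosi and Mendelson (2020) for regression with random design. Baraud, Birgé and Sart (2017) give a general theory of robust estimation and model selection for Hellinger-type losses. These papers construct new estimators. Here the candidates are the least squares fits themselves, whose losses are affected by the outliers, and their best realized loss has to be matched with constant one.

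Two devices in the proofs are borrowed. Lemma 1 uses decoupling by a random partition, as in Rudelson and Vershynin (2013). We keep the conditional variance in the exponent, so that no tail assumption is needed on the variables entering the fit. The lower bounds hide a few large means among large errors, as is customary in sparse estimation; see Donoho et al. (1992) and, for polynomial tails, Comminges et al. (2021).

## Appendix: Proofs of the Theorems

### Notation and auxiliary results

In Lemmas 1–3, in the sufficiency part of Theorem 1 and in Theorem 3, we rescale so that $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$ or $m$.

For a model $m$ write $P=P_n(m)$, $h_i=p_{ii}(m)$ and
$$A=P-\operatorname{diag}(h_i),\qquad b=(I-P)\mu,\qquad e=\mu-\hat y=b-P\varepsilon .$$
Then $r=\varepsilon+e$. The matrix $A=(a_{ij})$ has zero diagonal, and $\sum_i a_{ij}^2\le h_j$. Put
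$$T=nR_n(m)=\|b\|^2+\sigma^2\operatorname{tr}P,\qquad D=\sum_ih_i\varepsilon_i^2,$$
$$V=nL_n(m)=\|e\|^2=\|b\|^2+D+\varepsilon^TA\varepsilon,\qquad S=T+V+D .$$

Both criteria in (3) have the form $n^{-1}(\|r\|^2+\Pi)$. Here $\Pi=\sum_iw_ir_i^2$, with $w_i\ge0$ and $|w_i-2h_i|\le Ch_i^2$ when $c_n\le1/2$. Since
$$\Big|\sum_ih_ir_i^2-D\Big|\le2\sqrt{c_nDV}+c_nV,$$
we have
$$|\Pi-2D|\le C\sqrt{c_n}\,S. \tag{A1}$$

We use two published facts.

**(F1)** If $Ee^{X^2/\kappa^2}\le2$, then $Ee^{s(X-EX)}\le e^{C_0s^2\kappa^2}$ for all real $s$, where $C_0$ is an absolute constant (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

**(F2)** If $Z$ is a convex 1-Lipschitz function of independent variables with values in $[-J,J]$, then $P(|Z-\operatorname{med}Z|>t)\le4e^{-t^2/(16J^2)}$ (Talagrand, 1996, Theorem 6.6).

**Lemma 1.** *Let $G(x,z)$ be measurable, and convex in $z$. Suppose that, for some $\lambda,\theta>0$,*
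$$Ee^{\lambda G(\varepsilon_1,z)}\le e^{\lambda\theta z^2}\quad\text{for all real }z.$$
*Let $\beta\in\mathbb R^n$ be fixed, let $\zeta_j$ be any measurable function of $\varepsilon_j$, and put $z=\beta-A\zeta$. Then*
$$P\Big\{\sum_iG(\varepsilon_i,z_i)>\theta\Big(\|z\|^2+\sum_jh_j\zeta_j^2+T\Big)\Big\}\le e^{-\lambda\theta T/2}.$$

*Proof.* For $I\subseteq\{1,\dots,n\}$ put
$$Z_i=\beta_i-2\sum_{j\notin I}a_{ij}\zeta_j,\qquad X_I=\lambda\sum_{i\in I}\{G(\varepsilon_i,Z_i)-\theta Z_i^2\}.$$
Conditioning on the errors outside $I$ gives $Ee^{X_I}\le1$.

Now fix the errors and let $I$ be uniformly distributed over all subsets. Since $a_{ii}=0$, the variable $Z_i$ is independent of the event $\{i\in I\}$. Its mean is $z_i$ and its variance is $\sum_ja_{ij}^2\zeta_j^2$. By convexity of $G$, the average $\bar X$ of $X_I$ over $I$ satisfies
$$\bar X\ge\frac\lambda2\Big\{\sum_iG(\varepsilon_i,z_i)-\theta\Big(\|z\|^2+\sum_jh_j\zeta_j^2\Big)\Big\}.$$
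Jensen's inequality gives $Ee^{\bar X}\le1$, and Markov's inequality completes the proof. ∎

For a truncation level $K$ write $\psi=\psi_K$, $\chi(t)=t-\psi(t)$ and $\gamma=E\psi(\varepsilon_1)=-E\chi(\varepsilon_1)$. Define
$$u_i=\psi(\varepsilon_i)-\gamma,\qquad v_i=\varepsilon_i-u_i=\chi(\varepsilon_i)+\gamma,\qquad O=\{i:|\varepsilon_i|>K/2\},$$
$$H(z)=2\int_0^{|z|}\min(s,K/2)\,ds .$$
The function $H$ is convex, $H(z)\le\min(z^2,K|z|)$, and $H(2z)\le4H(z)$. Hence $H(z+z')\le2H(z)+2H(z')$.

**Lemma 2.** *For each $\eta\in(0,1)$ there are $\delta,c_0,K_0>0$, depending only on $\eta$, with the following property. If $\max_ih_i\le c_0$ and $K\ge K_0$, then with probability at least $1-7\exp\{-\delta T/\kappa(K)^2\}$,*
$$|u^Tb|+|u^TA\varepsilon|+|u^TAu|+\sum_{i\in O}H(e_i)\le\eta S. \tag{A2}$$

*Proof.* Take $\theta=c_0=\eta/35$, $K_0^2=8/\theta$ and $\lambda=\theta/(8C_0\kappa^2)$, where $\kappa=\kappa(K)$. By (F1), both functions $G(x,z)=\pm(\psi(x)-\gamma)z$ satisfy the hypothesis of Lemma 1.

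So does $G(x,z)=1\{|x|>K/2\}H(z)$. Indeed, $(K/2)1\{|x|>K/2\}\le|\psi(x)|$ and $2H(z)/K\le2|z|$. Therefore (F1) and Chebyshev's inequality give
$$\log Ee^{\lambda G(\varepsilon_1,z)}\le4\lambda K^{-2}z^2+4C_0\lambda^2\kappa^2z^2\le\lambda\theta z^2 .$$

Apply Lemma 1 with the two linear functions to $z=b$, $z=-A\varepsilon$ and $z=-Au$. Apply it with the third function to $z=b-A\varepsilon$. The seven exceptional events have total probability at most $7e^{-\delta T/\kappa^2}$, where $\delta=\theta^2/(16C_0)$. We work outside these events.

Both $\|A\varepsilon\|^2$ and $\|b-A\varepsilon\|^2$ are at most $2V+2D$. Hence
$$|u^Tb|\le2\theta S,\qquad|u^TA\varepsilon|\le3\theta S,\qquad\sum_{i\in O}H\big((b-A\varepsilon)_i\big)\le3\theta S.$$
Since $e_i=(b-A\varepsilon)_i-h_i\varepsilon_i$, it follows that $\sum_{i\in O}H(e_i)\le(6\theta+2c_0)S$.

Finally, $|\gamma|\le1$ gives $D_u:=\sum_ih_iu_i^2\le2S$. Also
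$$\|Au\|^2\le2\|Pu\|^2+2D_u=4D_u+2u^TAu.$$
Thus $|u^TAu|\le11\theta S+2\theta|u^TAu|$, and so $|u^TAu|\le22\theta S$. The four bounds add up to (A2). ∎

**Lemma 3.** *For each $\eta\in(0,1)$ there are $C,\delta>0$, depending only on $\eta$ and $F$, such that $P\{V<(1-\eta)T\}\le Ce^{-\delta T}$.*

*Proof.* Choose $\theta>0$ with $\sqrt{1-3\theta}-2\theta\ge\sqrt{1-\eta}$. Choose $J$ such that
$$P(|\varepsilon_1|>J)\le\theta,\qquad\operatorname{Var}(\varepsilon_1\mid|\varepsilon_1|\le J)\ge1-\theta.$$
Let $I=\{i:|\varepsilon_i|>J\}$. Since $\sum h_i^2\le\sum h_i\le T$, Hoeffding's inequality gives $\sum_{i\in I}h_i\le2\theta T$ except with probability $e^{-2\theta^2T}$.

Condition on such a set $I$ and on the errors in it. Then $\sqrt V=\|b-P\varepsilon\|$ is a convex 1-Lipschitz function of independent variables in $[-J,J]$. Its conditional second moment is at least
$$\|b\|^2+(1-\theta)\sum_{i\notin I}h_i\ge(1-3\theta)T.$$
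By (F2), its conditional $L^2$ distance from its median is at most $8J$. Applying (F2) again,
$$\sqrt V\ge\sqrt{(1-3\theta)T}-8J-\theta\sqrt T$$
except with probability $4e^{-\theta^2T/(16J^2)}$. This proves the claim when $\theta\sqrt T\ge8J$. Smaller values of $T$ are covered by enlarging $C$. ∎

**Lemma 4.** *Let $F$ have density $\varphi$. Suppose we observe $X_j=\varepsilon_j+\tau1\{j=J\}$ for $j=1,\dots,N$, together with independent side information. Here $J$ is uniform on $\{1,\dots,N\}$, $\tau$ may be random, and $J$, $\tau$ and the errors are independent. If the density of $\tau+\varepsilon_1$ is at most $\Lambda\varphi$ on a Borel set $\mathcal E$, then every estimator $\hat J$ satisfies*
$$P(\hat J=J)\le\Lambda/N+P(\tau+\varepsilon_1\notin\mathcal E).$$

*Proof.* Let $P_0$ denote the law when $\tau=0$. For each $j$,
$$P(\hat J=j,\ X_j\in\mathcal E\mid J=j)\le\Lambda P_0(\hat J=j).$$
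Averaging over $j$ gives the result. ∎

Below, $\mathbf 1$ is the vector of ones, $\mathbf 1_j$ is the $j$-th unit vector, and $\mathbf 1_I$ is the indicator vector of a set $I$. When a construction uses one tail of $F$, we take it to be the right tail. The other case follows by reversing the signs of the errors and the means.

### Proof of Theorem 1

*(i) Sufficiency.* Fix $\eta\le1/15$ and take $\delta$ from Lemma 2. For each model use the level $K=\sqrt{\delta T/q}$. By (C2), these levels tend to infinity uniformly in $m$. By (6), the probability that (A2) fails is at most $7(1+K^2)^{-q}\le CT^{-q}$.

Next,
$$Ev_1^2\le E\chi(\varepsilon_1)^2\le\min(1,CT^{1-q}).$$
For $q>1$ this follows by integrating (T), and for $q=1$ it follows from $\sigma=1$. Therefore
$$E(b^Tv)^2+E(v^TAv)^2\le T\,Ev_1^2+2T(Ev_1^2)^2\le CT^{2-q}.$$
By Chebyshev's inequality, $|b^Tv|+|v^TAv|\le\eta T$ except with probability $CT^{-q}$.

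Now use the identity $\varepsilon^TA\varepsilon=2u^TA\varepsilon-u^TAu+v^TAv$, Lemma 3 and (C2). With probability tending to one, simultaneously for all $m$,
$$|b^T\varepsilon|+|\varepsilon^TA\varepsilon|\le3\eta S,\qquad T\le2V.$$
On this event $D\le V+3\eta S$. Hence $S\le4V+3\eta S$, and so $S\le5V$.

Since
$$\|r\|^2=\|\varepsilon\|^2+V+2b^T\varepsilon-2\varepsilon^TA\varepsilon-2D,$$
inequality (A1) yields, for both criteria and all $m$,
$$\big|\|r\|^2+\Pi-\|\varepsilon\|^2-V\big|\le5(6\eta+C\sqrt{c_n})V .$$
The term $\|\varepsilon\|^2$ does not depend on $m$, and $\eta$ is arbitrarily small. This proves (2).

*(ii) Necessity.* If (T) fails, there is a sequence $t\to\infty$ along which $\omega=t^{2q}P(\varepsilon_1>t)\to\infty$. Put $N=\lceil t^{2q}/\sqrt\omega\rceil$. Then
$$NP(\varepsilon_1>t)\to\infty,\qquad Nt^{-2q}\to0.$$
Repeating terms if necessary, index this sequence by $n$ so that $Nt^4=o(n)$.

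Let $\mu=\mathbf 1$. For $1\le j\le N$, let $m_j$ be spanned by $\mathbf 1+t\mathbf 1_j$. Let $m_0$ be spanned by $\mathbf 1+\sqrt t\,\mathbf 1_{N+1}$.

For the regressor $\mathbf 1+\tau\mathbf 1_j$ with $\tau>0$, direct calculation gives
$$h_j\le(1+\tau)^2/n,\qquad h_i\le1/n\ \ (i\ne j),\qquad\|b\|^2=\tau^2(1-h_j).$$
Thus $c_n\to0$ and (C2) holds. Moreover,
$$\max_mD\le n^{-1}\|\varepsilon\|^2+c_n\sum_{j\le N+1}\varepsilon_j^2=O_P(1),\qquad c_n\sum_mV=O_P(Nt^4/n).$$
Hence $0\le\Pi\le C(D+c_nV)=O_P(1)$ uniformly in $m$.

With probability tending to one, $\varepsilon_j>t$ for some $j\le N$. For this $j$,
$$\|r(m_j)\|^2\le\|\varepsilon-t\mathbf 1_j\|^2<\|\varepsilon\|^2-t^2 .$$
On the other hand, $e(m_0)$ lies in a nonrandom two-dimensional space, so $\|r(m_0)\|^2\ge\|\varepsilon\|^2-O_P(1)$. Both criteria therefore reject $m_0$ with probability tending to one. Every other model has $V\ge t^2(1-c_n)$, whereas $V(m_0)\le t+O_P(1)$. ∎

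### Proof of Theorem 2

Since (T) fails, there is a sequence $t\to\infty$ with $\omega=t^{2q+1}\varphi(3t)\to\infty$. Choose $s\le t$ such that
$$s\to\infty,\qquad s/t\to0,\qquad\omega(s/t)^{2q+2}\to\infty,$$
and put $N=\lceil s^{2q+1}/t\rceil$. Index the sequence by $n$ so that $N+t^2=o(n)$. For $1\le j\le N$, let $m_j$ be spanned by $\mathbf 1+t\mathbf 1_j$. Then $c_n\to0$.

Consider the mean vectors
$$\mu=\mathbf 1+\tau\mathbf 1_J+\frac s{\sqrt2}(\mathbf 1_{N+1}-\mathbf 1_{N+2}),\qquad1\le J\le N,\quad t\le\tau\le t+s.$$
The last summand is orthogonal to the other two and to every regressor. Thus $T\ge s^2$ for every model, and the sum in (C2) is at most $Ns^{-2q}\to0$.

We have $V(m_J)\le2s^2+O_P(1)$. Any other model fits equal values at the coordinates $J$ and $N+3$, where the means differ by $\tau$. Its total loss is therefore at least $t^2/2$.

Now let $J$ and $\tau$ be independent and uniform on their ranges. The density of $\tau+\varepsilon_1$ is at most $1/s$. By (D), $\varphi\ge\varphi(3t)$ on $\mathcal E=[t/2,3t]$ for large $n$. Lemma 4 gives, for every rule,
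$$P(\hat m=m_J)\le\frac1{Ns\varphi(3t)}+P(|\varepsilon_1|>t/2)\le\frac{(t/s)^{2q+2}}\omega+o(1)\to0 .$$
For each $n$, fix $(J,\tau)$ at which the conditional probability is no larger than this average. Along the resulting mean vectors, the loss ratio tends to infinity in probability. ∎

### Proof of Theorem 3

Take $K=K_n$. In this proof, all $o_P(1)$ terms are uniform over $m\in M_n$.

Since $\kappa(K_n)$ is bounded away from zero, (7) implies $\sum_me^{-\delta T}\to0$ for every $\delta>0$. In particular, $\min_mT\to\infty$. By Lemmas 2 and 3,
$$\text{the left side of (A2) is }o_P(1)S,\qquad V\ge(1-o_P(1))T. \tag{A3}$$
Also, $\gamma\to0$ and $|O|/n\to0$ in probability.

*(i) The first two terms of (4).* Write their sum for observation $i$ as $\ell(y_i,\hat y_i)$, where
$$\ell(y,t)=(y^*-t)^2+2K|y-y^*|,\qquad y^*=y-\chi\big(y-\psi_{K/4}(t)\big).$$
As a function of $t$, the value $y^*$ is continuous and piecewise linear. On each piece it is either constant or equal to $t\pm K$. In both cases $\partial\ell/\partial t=-2(y^*-t)$.

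Put $y=\mu_i+\varepsilon_i$, $t=\mu_i-z$ and $\bar z=\mu_i-\psi_{K/4}(t)$. Then
$$y^*-t=z+\psi(\varepsilon_i)-\{\chi(\varepsilon_i+\bar z)-\chi(\varepsilon_i)\}.$$
Since $|\mu_i|\le K/4$, we have $|\bar z|\le\min(|z|,K/2)$. Therefore
$$|\chi(\varepsilon_i+\bar z)-\chi(\varepsilon_i)|\le1\{i\in O\}\min(|z|,K/2). \tag{A4}$$
Integrating from $z=0$ to $z=e_i$ gives
$$|\ell(y_i,\hat y_i)-\ell(y_i,\mu_i)-e_i^2-2\psi(\varepsilon_i)e_i|\le1\{i\in O\}H(e_i).$$

Let $D_K=\sum_ih_i\psi(\varepsilon_i)\varepsilon_i$, so that $0\le D_K\le D$. By (A3) and $|\sum_ih_i\varepsilon_i|\le\sqrt{TD}$,
$$u^TP\varepsilon=D_K-\gamma\sum_ih_i\varepsilon_i+u^TA\varepsilon=D_K+o_P(1)S. \tag{A5}$$
Since $\sum_i\psi(\varepsilon_i)e_i=u^Tb-u^TP\varepsilon+\gamma\sum_ie_i$, we obtain
$$\sum_i\ell(y_i,\hat y_i)=\sum_i\ell(y_i,\mu_i)+V-2D_K+2\gamma\sum_ie_i+o_P(1)S. \tag{A6}$$

*(ii) The third term.* Put $Z_n=n^{-1/2}(|\sum_i\varepsilon_i|+|\sum_iv_i|)$. This variable does not depend on $m$ and is $O_P(1)$. By (A4) and the Cauchy–Schwarz inequality,
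$$n^{-1/2}\Big|\sum_i(y_i-y_i^*)+n\gamma\Big|\le Z_n+\sqrt{|O|V/n},\qquad\sqrt n\,|\bar r|\le Z_n+\sqrt V .$$
The product of the two right-hand sides is $o_P(1)S$, because $\min_mT\to\infty$. Thus
$$2\bar r\sum_i(y_i-y_i^*)=-2\gamma\sum_i\varepsilon_i-2\gamma\sum_ie_i+o_P(1)S.$$

Add this to (A6) and use (A1). With $\Gamma=D-D_K\ge0$, the result is
$$n\,WFCV(m)=Q_n+V+2\Gamma+o_P(1)S, \tag{A7}$$
where $Q_n=\sum_i\ell(y_i,\mu_i)-2\gamma\sum_i\varepsilon_i$ does not depend on $m$.

*(iii) The remainder.* Since $\psi(x)^2\le x\psi(x)$, relation (A3) gives
$$\|Pu\|^2=\sum_ih_iu_i^2+u^TAu\le2D_K+2\gamma^2T+o_P(1)S=2D_K+o_P(1)S.$$
Combining (A5) with $u^TP\varepsilon\le\|Pu\|^2/4+\|P\varepsilon\|^2$, we obtain $D_K\le2V+o_P(1)S$.

Hence, with probability tending to one, $S=T+V+\Gamma+D_K\le6(V+\Gamma)$ for all $m$. So (A7) becomes
$$n\,WFCV(m)-Q_n=(1+o_P(1))(V+2\Gamma). \tag{A8}$$

*(iv) Conclusion.* Let $m^\circ$ minimize $T$. This model is nonrandom, and for it
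$$E\Gamma\le T\,E[\varepsilon_1^21\{|\varepsilon_1|>K\}]=o(T).$$
Since $EV=T$, Lemma 3 also gives $E|V-T|=2E(T-V)_+=o(T)$ for this model.

By (A8) and $\Gamma\ge0$, the minimizer $\hat m$ of WFCV satisfies
$$V(\hat m)\le(1+o_P(1))\,T(m^\circ)\le(1+o_P(1))\min_mV(m),$$
where the last step uses (A3). This proves (2).

For the last assertion of the theorem, put $x=T/K^2$ and $x'=\log(1+K^2)$. Both tend to infinity uniformly in $m$. By (6), $T/\kappa(K)^2\ge xx'$, whereas $\log T\le x+x'$. For every $\delta>0$, the terms in (7) are therefore eventually all bounded by the corresponding terms $T^{-q}$ in (C2). ∎

### Proof of Theorem 4

*(i) Sufficiency.* By (6) and (8), $\kappa(B_n)^2=o(\xi_n)$. Under (9), we can therefore choose $j_n\to\infty$ such that
$$j_n^2\kappa(B_n)^2\log(2N_n)=o(\xi_n).$$
Put $K_n=j_nB_n$. Since $\kappa(K_n)\le j_n\kappa(B_n)$, every problem in $\mathcal C$ satisfies the assumptions of Theorem 3.

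*(ii) A signal that cannot be located.* We claim that there is a constant $C_1$, depending only on $F$, with the following property. For every $B\ge1$ there are a real number $\tau$ and a positive integer $d$ such that
$$C_1^{-1}\le|\tau|\le B,\qquad\log d\le C_1\tau^2/\kappa(B)^2,\qquad d\,P(|\varepsilon_1|>B)^2\le C_1, \tag{A9}$$
and such that $P(\hat J=J)\le3/4$ for every estimator in the setting of Lemma 4 with $N=d$.

Enlarge $a$ in (D) so that $P(|\varepsilon_1|\le a,\ \varphi(\varepsilon_1)\le a)\ge1/2$. Write $\kappa=\kappa(B)$.

Suppose first that $\kappa\le8a$. By continuity of translation in $L^1$, there is a fixed $\tau\in(0,1]$ with $\|\varphi(\cdot-\tau)-\varphi\|_1\le1/4$. For $\mathcal E=\{x:\varphi(x-\tau)\le2\varphi(x)\}$,
$$P(\tau+\varepsilon_1\notin\mathcal E)\le2\|\varphi(\cdot-\tau)-\varphi\|_1\le1/2.$$
Lemma 4 then proves the claim with $d=8$.

Suppose now that $\kappa>8a$. There is an $x\in[\kappa/2,B]$ with
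$$p:=P(|\varepsilon_1|>x)>e^{-3x^2/\kappa^2}.$$
Otherwise (5) would give
$$2=1+\int_0^B\frac{2z}{\kappa^2}e^{z^2/\kappa^2}P(|\varepsilon_1|>z)\,dz\le e^{1/4}+\int_{1/4}^\infty e^{-2s}\,ds<2 .$$

We may assume $P(\varepsilon_1>x)\ge p/2$. Chebyshev's inequality gives $P(x<\varepsilon_1\le2\sigma/\sqrt p)\ge p/4$. Since $x>4a$ and $\varphi$ is nonincreasing on $[a,\infty)$,
$$\varphi(x)\ge p^{3/2}/(8\sigma)\ge p^2/(8\sigma).$$

Take $\tau=x/2$ and $\mathcal E=\{\tau+z:|z|\le a,\ \varphi(z)\le a\}$. This set lies in $[a,x]$. Lemma 4 therefore applies with $\Lambda=8a\sigma/p^2$, and it gives the bound $3/4$ for $d=\lceil4\Lambda\rceil$.

Finally, $d\le C/p^2$ and $p\ge P(|\varepsilon_1|>B)$. Also $\log d\le C+6x^2/\kappa^2$, where $x^2/\kappa^2\ge1/4$. This proves (A9) and the claim.

*(iii) Necessity.* Suppose that $\kappa(B_n)^2\log N_n\ge\delta\xi_n$ along a subsequence, for some $\delta>0$. For these $n$, take $\tau$ and $d$ from (ii) with $B=B_n$, and put
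$$k=\lfloor\delta\xi_n/(C_1\tau^2)\rfloor .$$
By (8) and (A9),
$$k\to\infty,\qquad k\tau^2\sim\delta\xi_n/C_1,\qquad d^k\le N_n,\qquad kd+\lceil\xi_n\rceil=o(n).$$

Choose $k$ disjoint blocks of $d$ indices each, and a further disjoint set $W$ of $\lceil\xi_n\rceil$ indices. For every set $I$ consisting of one index from each block, let $m_I$ be spanned by $\mathbf 1_I$. There are $d^k$ such models, and $c_n=1/k$. Consider the corresponding mean vectors
$$\mu_I=\tau\mathbf 1_I+\mathbf 1_W .$$
Their entries are bounded by $B_n$, and every model has $T\ge\xi_n$.

For $n$ outside the subsequence, take $\mu=\mathbf 1_W$ and the single model spanned by $\mathbf 1-\mathbf 1_W$. Every choice of the sets $I$ then gives a problem in $\mathcal C$.

Let $I$ be uniformly distributed. Its positions in the different blocks are independent, and a selected model $m_{\hat I}$ provides a guess of each position. By (ii), $E|\hat I\cap I|\le3k/4$. Fix an $I$ for which this bound holds conditionally. By Markov's inequality, $|I\setminus\hat I|\ge k/8$ with probability at least $1/7$.

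The selected fit vanishes on $W$ and on $I\setminus\hat I$. On this event, therefore,
$$V(m_{\hat I})\ge\lceil\xi_n\rceil+k\tau^2/8,$$
whereas $V(m_I)=\lceil\xi_n\rceil+O_P(1)$. Along the subsequence, the loss ratio exceeds $1+\delta/(9C_1)$ with probability at least $1/7-o(1)$. Hence no rule satisfies (2) throughout $\mathcal C$. ∎

## References

- ANDREWS, D.W.K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47**, 359-377.
- BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467-493.
- BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207**, 425-517.
- CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.
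- COMMINGES, L., COLLIER, O., NDAOUD, M. and TSYBAKOV, A.B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**, 1347-1377.
- DONOHO, D.L., JOHNSTONE, I.M., HOCH, J.C. and STERN, A.S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* **54**, 41-81.
- DROGE, B. (1996). Some comments on cross-validation. In: *Statistical Theory and Computational Aspects of Smoothing* (Eds. W. Härdle and M.G. Schimek), Physica, Heidelberg, 178-199.
- DROGE, B. (1999). Asymptotic optimality of full cross-validation for selecting linear regression models. *Statist. Probab. Lett.* **44**, 351-357.
- HUBER, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73-101.
- HUBER, P.J. (1981). *Robust Statistics.* Wiley, New York.
- LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958-975.
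- LUGOSI, G. and MENDELSON, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* **22**, 925-965.
- PENG, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
- RONCHETTI, E., FIELD, C. and BLANCHARD, W. (1997). Robust linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **92**, 1017-1023.
- RONCHETTI, E. and STAUDTE, R.G. (1994). A robust version of Mallows's $C_p$. *J. Amer. Statist. Assoc.* **89**, 550-559.
- RUDELSON, M. and VERSHYNIN, R. (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.
- SHAO, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* **7**, 221-264.
- SHIBATA, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45-54.
- STONE, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. B* **36**, 111-147.
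- TALAGRAND, M. (1996). A new look at independence. *Ann. Probab.* **24**, 1-34.
- VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
- WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302-305.
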